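# A SHORT PROOF OF THE BICOLORING THEOREMS FOR SPARSE JACOBIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Verma characterized, as path and cyclic colorings of a bipartite graph, the row and column groupings that determine a sparse Jacobian matrix directly or by substitution. We give a short, self-contained proof of both characterizations. The substitution order is written down explicitly: sort the nonzeros by a count of two-colored paths. A single recurrence shows that this order works. For a cyclic coloring and this order, the same recurrence gives Coleman and Verma's bound on the number of substitutions and their bound on the error in terms of the largest local residual.

**Key words.** sparse Jacobian matrices, automatic differentiation, bicoloring, acyclic coloring, substitution methods

**AMS subject classifications.** 65K05, 65F50, 05C15

## 1. Introduction

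Automatic differentiation (AD) supplies products with a Jacobian matrix $J\in\mathbb R^{m\times n}$: the forward mode gives $JV$, and the reverse mode gives $W^TJ$. The cost grows with the number of columns of $V$ and $W$. When $J$ is sparse, one therefore collects columns and rows into a few groups, takes the indicator vectors of the groups as the columns of $V$ and $W$, and tries to recover $J$ from the two products. Which groupings permit this?

Coleman and Verma [3, Theorems 3.1 and 3.2] answered the question by coloring the bipartite graph of $J$. Subject to three local conditions, the nonzeros can be read off directly exactly when no path of three edges is two-colored. They can be found by substitution exactly when no cycle is two-colored. Hossain and Steihaug [6] treated the direct case independently. Both results descend from work on Hessian matrices by Powell and Toint [9], Coleman and Moré [2], and Coleman and Cai [1]; see the survey [4].

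The substantial step is to produce a substitution order from a cyclic coloring. For this step, [3] appeals to [1]. The simplest complete argument we know splits the graph by pairs of colors, notes that each piece is a forest, and inductively removes a leaf and updates the remaining equations. The recovery procedure in [5] works in this way. The reduction to a symmetric matrix by Montoison, Dalle, and Gebremedhin [8] also leads to two-colored trees. The sharp bound on the number of substitutions then needs a further argument about which leaf to remove first; in [3] this argument is left to the reader.

We replace the elimination process by a formula. Let $N(u,v)$ count the two-colored paths that begin with the vertices $u,v$, and give the edge $uv$ the weight $\min\{N(u,v),N(v,u)\}$. Deleting the first vertex of a path shows that each nonzero can be computed from nonzeros whose total weight is less than its own. Sorting by weight therefore proves the substitution theorem, with no decomposition into forests, no changing graph, and no induction. The same inequality gives the two quantitative theorems [3, Theorems 6.1 and 6.2].

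The theorems are due to Coleman and Verma, and our arguments for the direct case and for necessity are condensed forms of the familiar ones. The weight also has a classical meaning. It is the number of vertices on the smaller side of an edge in its two-colored tree, so our order moves toward the centroid of Jordan [7]. Procedures that minimize the number of substitutions, with an accompanying error bound, go back to [1]. Our contribution is the closed-form order and its verification by one recurrence. No result from these papers is assumed.

Section 2 describes the equations that AD provides. Section 3 proves the two characterizations, and section 4 derives the bounds. Section 5 contains some closing remarks.

## 2. Basics of two-sided determination

Let $A$ be an $m$-by-$n$ matrix with known sparsity pattern. Its bipartite graph $\mathcal G_b(A)$ has a vertex for each row, a vertex for each column, and an edge for each nonzero. We write $a_{uv}=a_{vu}$ for the nonzero on the edge $uv$. Paths and cycles have no repeated vertices.

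Let $\phi$ assign a color in $\{0,1,\dots,p\}$ to each vertex, with each of $1,\dots,p$ in use. The rows with a given positive color form a row group, and the columns with a given positive color form a column group. Vertices of color $0$ belong to no group. The resulting pair $(G_R,G_C)$ is the *bipartition induced by* $\phi$.

Each edge $uv$ has two *arcs*, $(u,v)$ and $(v,u)$. The *rivals* of the arc $(u,v)$ are the other neighbors of $v$ that have the color of $u$:

$$R(u,v)=\{w\ne u:\ vw \text{ is an edge and } \phi(w)=\phi(u)\}.$$

Call $(u,v)$ *usable* if $\phi(u)>0$. In that case, the product belonging to the group of $u$ contains, in position $v$, the number

$$b(u,v)=a_{uv}+\sum_{w\in R(u,v)}a_{vw}.\tag{2.1}$$

This is an entry of $AV$ if $u$ is a column, and an entry of $W^TA$ if $u$ is a row. Definitions 2 and 3 of [3] now read as follows.

**Definition 1.** The bipartition is *consistent with direct determination* if every edge has a usable arc with no rivals.

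**Definition 2.** The bipartition is *consistent with determination by substitution* if the edges can be ordered so that every edge has a usable arc $(u,v)$ for which all edges $vw$, $w\in R(u,v)$, precede $uv$.

The first property implies the second, with any ordering.

## 3. Partitions and colorings

A small example shows the order we are after. Let

$$A=\begin{pmatrix}a_{11}&&\\ a_{21}&a_{22}&\\ &a_{32}&a_{33}\end{pmatrix},$$

with all rows colored $1$ and all columns colored $2$. The data are the row sums $y_i$ and the column sums $z_j$. The graph is a path, whose edges carry $a_{11},a_{21},a_{22},a_{32},a_{33}$ in turn. Their weights will be $1,2,3,2,1$, and solving in order of weight gives

$$a_{11}=y_1,\quad a_{33}=z_3,\quad a_{21}=z_1-a_{11},\quad a_{32}=y_3-a_{33},\quad a_{22}=y_2-a_{21}.$$

We next recall the two kinds of coloring from [3]. Here $0$ counts as a color.

**Definition 3.** Consider the following conditions on $\phi$.

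1. The two ends of each edge have different colors.
2. No positive color occurs on both a row and a column.
3. Distinct neighbors of a vertex of color $0$ have different colors.

A mapping that satisfies conditions 1–3 is a *bipartite path $p$-coloring* if no path of three edges is two-colored. It is a *bipartite cyclic $p$-coloring* if no cycle is two-colored.

Under condition 1, the colors along a two-colored path or cycle alternate. The following lemma deals with conditions 1–3, and with color $0$, for both theorems.

**Lemma 3.1.**

(a) *We have $|G_R|+|G_C|=p$ if and only if condition 2 holds.*

(b) *If condition 2 holds and the bipartition is consistent with determination by substitution, then conditions 1 and 3 hold.*

(c) *Under conditions 1 and 3, the reverse of an unusable arc is usable and has no rivals.*

*Proof.* (a) A positive color contributes two groups if it occurs on both sides, and one group otherwise.

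(b) Under condition 2, an edge violating condition 1 has color $0$ at both ends, so it has no usable arc. Next suppose that $\phi(v)=0$ and that $v$ has distinct neighbors $u,w$ of the same color. The edges $uv$ and $wv$ can use only the arcs $(u,v)$ and $(w,v)$. Each edge would then have to precede the other.

(c) If $(u,v)$ is unusable, then $\phi(u)=0$. Condition 1 gives $\phi(v)>0$, and condition 3 gives $R(v,u)=\emptyset$. $\square$

By (a) and (b), each side of each equivalence below implies conditions 1–3 and $|G_R|+|G_C|=p$. We may therefore assume these throughout both proofs.

**Theorem 3.2** ([3, Theorem 3.1]). *The mapping $\phi$ induces a bipartition with $|G_R|+|G_C|=p$ that is consistent with direct determination if and only if $\phi$ is a bipartite path $p$-coloring of $\mathcal G_b(A)$.*

*Proof.* An edge $uv$ is the middle edge of a two-colored path $x,u,v,w$ exactly when both of its arcs have rivals. (Rivals $x\in R(v,u)$ and $w\in R(u,v)$ are distinct, since their colors differ.) Thus $\phi$ is a path coloring exactly when every edge has an arc with no rivals. By Lemma 3.1(c), that arc can be taken to be usable. $\square$

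**Theorem 3.3** ([3, Theorem 3.2]). *The mapping $\phi$ induces a bipartition with $|G_R|+|G_C|=p$ that is consistent with determination by substitution if and only if $\phi$ is a bipartite cyclic $p$-coloring of $\mathcal G_b(A)$.*

*Proof.* ($\Rightarrow$) On a two-colored cycle, each arc has the next vertex of the cycle as a rival. Every edge of the cycle would therefore be preceded by another edge of the cycle, which is impossible for the earliest one.

($\Leftarrow$) Let $N(u,v)$ be the number of two-colored paths whose first two vertices are $u,v$, in that order. Then

$$N(u,v)=1+\sum_{w\in R(u,v)}N(v,w).\tag{3.1}$$

Indeed, apart from the edge itself, each such path consists of $u$ followed by a two-colored path $v,w,\dots$ with $w\in R(u,v)$. Conversely, $u$ can be placed in front of any such path $v,w,\dots$, because if the path already contained $u$, the edge $uv$ would close a two-colored cycle.

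Define the *weight* $h(uv)=\min\{N(u,v),N(v,u)\}$. The minimum is attained at a usable arc, since by Lemma 3.1(c) the reverse of an unusable arc is usable and has $N=1$. For a usable arc $(u,v)$ attaining the minimum, (3.1) gives

$$h(uv)\ \ge\ 1+\sum_{w\in R(u,v)}h(vw).\tag{3.2}$$

Each edge $vw$ in the sum is thus lighter than $uv$. Ordering the edges by increasing weight, with ties broken arbitrarily, satisfies Definition 2. $\square$

## 4. Substitution counts and roundoff

In this section $\phi$ is a bipartite cyclic $p$-coloring. The *weight order* is the method just constructed: take the edges by increasing weight, and solve (2.1) for each one at a usable arc that attains its weight.

We first show that

$$h(uv)\le\lfloor (m+n)/2\rfloor.\tag{4.1}$$

The subgraph induced by the colors $\phi(u)$ and $\phi(v)$ has no cycle. A path in it that starts at $v$ is therefore determined by its last vertex, so there are at most $m+n$ such paths, including the path with no edges. Of these, $N(v,u)$ go first to $u$. Deleting $u$ from the paths counted by $N(u,v)$ gives $N(u,v)$ others, which avoid $u$. Hence $N(u,v)+N(v,u)\le m+n$, and (4.1) follows.

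If $a_{uv}$ is computed from the arc $(u,v)$, the number of substitutions behind it, including those made at earlier stages, is

$$s(uv)=\sum_{w\in R(u,v)}\bigl(1+s(vw)\bigr).$$

**Theorem 4.1** ([3, Theorem 6.1]). *Let $\phi$ be a bipartite cyclic $p$-coloring. In any ordering that satisfies Definition 2, each nonzero depends on at most $m+n-2$ others. In the weight order,*

$$s(uv)\le h(uv)-1\le\lfloor (m+n-2)/2\rfloor .$$

*Proof.* If $w\in R(u,v)$, then $vw$ shares a vertex and both colors with $uv$. Every nonzero on which $a_{uv}$ depends therefore lies in the two-colored tree containing $uv$. This tree has at most $m+n-2$ other edges.

In the weight order, induction on $h$ and (3.2) give

$$s(uv)\le\sum_{w\in R(u,v)}h(vw)\le h(uv)-1.$$

Now apply (4.1). $\square$

In the example of section 3, the entry $a_{22}$ attains the bound.

For the error analysis, let $\hat a_{uv}$ be the computed value of $a_{uv}$, and let $E_{uv}=\hat a_{uv}-a_{uv}$. If $(u,v)$ is the arc used, define the local residual

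$$\delta_{uv}=\hat a_{uv}+\sum_{w\in R(u,v)}\hat a_{vw}-b(u,v),$$

where $b(u,v)$ is the exact value. This residual includes both the AD error and the rounding error in that one equation. As in [3], let $\epsilon_{\max}$ be the largest of the numbers $|\delta_{uv}|$.

**Theorem 4.2** ([3, Theorem 6.2]). *If $\phi$ is a bipartite cyclic $p$-coloring and the nonzeros are computed in the weight order, then*

$$|E_{uv}|\le h(uv)\,\epsilon_{\max}\le\lfloor (m+n)/2\rfloor\,\epsilon_{\max}.$$

*Proof.* By (2.1), $E_{uv}=\delta_{uv}-\sum_{w\in R(u,v)}E_{vw}$. Induction on $h$ and (3.2) give

$$|E_{uv}|\le\Bigl(1+\sum_{w\in R(u,v)}h(vw)\Bigr)\epsilon_{\max}\le h(uv)\,\epsilon_{\max}.$$

Again apply (4.1). $\square$

## 5. Concluding remarks

For a cyclic coloring, the weight of an edge serves three purposes. It places the nonzero in the substitution order, it bounds the number of substitutions behind that nonzero, and it bounds the amplification of the local residuals. All three facts come from (3.2). The edges of weight one are precisely those that can be read directly, so the path colorings are the cyclic colorings in which every weight is one.

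As in [3], the error bound is relative to $\epsilon_{\max}$, which we do not estimate. We have also taken the coloring as given; the complexity results and heuristics of [3] for finding one with few colors are separate matters.
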